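# The minimal number of stages of W-methods in optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many stages a W-method needs to reach order $p$ with an arbitrary matrix in place of the Jacobian. The answer is $\lfloor (p+1)^2/4\rfloor$ for every $p\ge1$. Fewer stages fail already for linear systems without control. With exactly this number, there are L-stable methods with nonnegative weights whose discrete optimality system has order $p$ for smooth nonlinear control problems with inactive control constraints and the strict Legendre condition. These methods share $\lceil p/2\rceil$ control variables among their stages. Order is understood in the classical, nonstiff sense.

**Mathematics Subject Classification** 49M25 · 65L05 · 65L06 · 65L20

## 1 Introduction

Let $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $C:\mathbb R^d\to\mathbb R$ be of class $C^\infty$, and consider the problem

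$$\text{minimize } C(x(1))\quad\text{subject to}\quad x'=f(x,u),\quad x(0)=x_0. \tag{1.1}$$

Control constraints, if present, are assumed to be inactive. With a row vector $\psi$, put $H=\psi f(x,u)$. Near a point where $\nabla_uH=0$ and $\nabla_u^2H$ is positive definite (the strict Legendre condition), $H$ has a smooth local minimizer $u(x,\psi)$. The optimality conditions then become

$$x'=f(x,u(x,\psi)),\qquad \psi'=-\psi\nabla_xf(x,u(x,\psi)), \tag{1.2}$$

with $x(0)=x_0$ and $\psi(1)=\nabla C(x(1))$.

If (1.1) is discretized first and optimized afterwards, the resulting scheme for (1.2) may have a lower order than the integrator. The additional order conditions for Runge–Kutta methods were derived by Hager [4] and by Bonnans and Laurent-Varin [2]; see also [14]. Lang and Verwer [6] took up the problem for the W-methods of Steihaug and Wolfbrandt [16]. They looked for the smallest stage number at order three, showed that three stages are not enough [6, Theorem 5.1], and computed a method with four. Their obstruction uses only order conditions that have nothing to do with the control. This suggests a question. *How many stages does order $p$ require, and does the discrete adjoint ever force us to use more?*

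Little seems to be known even without control. Fourth-order W-methods with six stages were constructed in [13]. Extrapolation of the linearly implicit Euler method reaches order $p$ with $p(p+1)/2$ stages and $p$ different system matrices [5, Section IV.9]. We know of no earlier determination of the minimal number for general $p$.

We prove that it is

$$s_p=\left\lfloor \frac{(p+1)^2}{4}\right\rfloor=1,\,2,\,4,\,6,\,9,\,12,\,16,\,20,\dots$$

Moreover, this number can be attained together with order $p$ for (1.2), nonnegative weights, a single system matrix and L-stability (Theorem 5.3).

The lower bound is a rank argument, related to Nisan's bound for noncommutative computation [9] and to the Krylov space arguments in [1]. The first half of our construction is a deferred correction with a growing number of nodes, as in Minion's ladder strategy [7, 8]. The second half is its transpose, with a shrinking number of nodes. It is analyzed by adjoint weighting of the residual, in the spirit of [12]. Approximations of the exponential with one real pole have been studied in [10, 11] and [5, Section IV.6]. The L-stable ones needed for $p\ge7$ are constructed in Section 4.

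## 2 Discrete optimal control problem

An $s$-stage W-method with step size $h=1/N$ reads

$$y_{ni}=hf\Big(x_n+\sum_{j<i}\alpha_{ij}y_{nj},\,u_{n,\iota(i)}\Big)+hT_n\sum_{j\le i}\gamma_{ij}y_{nj},\qquad x_{n+1}=x_n+\sum_{i=1}^sb_iy_{ni}, \tag{2.1}$$

with $\gamma_{ii}=\gamma>0$. As in [6], the matrices $T_n$ are arbitrary and are not differentiated. We write $A=(\alpha_{ij})$ and $\Gamma=(\gamma_{ij})$. The method has *classical order $p$* if its local error is $O(h^{p+1})$ for all smooth systems without control and all $T_n$.

The map $\iota$ assigns one of $r$ control variables $u_n=(u_{n1},\dots,u_{nr})$ to each stage. Such sharing of controls is used in [3, 15] and [6, Section 5.2]. We require the *summarized weights* $\omega_j=\sum_{\iota(i)=j}b_i$ to be positive.

Abbreviate (2.1) by $x_{n+1}=\Phi_h(x_n,u_n,T_n)$. Minimization of $C(x_N)$ leads to

$$x_{n+1}=\Phi_h,\qquad \psi_n=\psi_{n+1}\nabla_x\Phi_h,\qquad \psi_{n+1}\nabla_u\Phi_h=0,\qquad \psi_N=\nabla C(x_N). \tag{2.2}$$

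Since

$$\psi\Phi_h=\psi x+h\sum_j\omega_j\,\psi f(x,u_j)+O(h^2), \tag{2.3}$$

the function $\psi\Phi_h$ has, for small $h>0$, a locally unique minimizer with $u_j=u(x,\psi)+O(h)$. The minimizer and the minimum $\mathcal S_h(x,\psi,T)$ are smooth in all arguments, including $h$ at $h=0$. The first three equations in (2.2) reduce to

$$x_{n+1}=\nabla_\psi\mathcal S_h(x_n,\psi_{n+1},T_n),\qquad \psi_n=\nabla_x\mathcal S_h(x_n,\psi_{n+1},T_n). \tag{2.4}$$

They define a one-step map $(x_n,\psi_n)\mapsto(x_{n+1},\psi_{n+1})$. Following [6], the method has *order $p$ for optimal control* if this map approximates the flow of (1.2) with local error $O(h^{p+1})$, for every such problem and every $T_n$. This implies classical order $p$: append the equation $x_{d+1}'=u^2$ to a system without control.

**Remark 2.1** By smoothness, the local error estimate is locally uniform and may be differentiated with respect to $(x_n,\psi_n)$. Suppose the strict Legendre condition holds along a solution of the boundary value problem (1.2), and the linearized problem has only the trivial solution. For uniformly bounded $T_n$, the usual shooting argument then gives a solution of (2.2) with errors $O(h^p)$ in $x_n$ and $\psi_n$.

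## 3 Order conditions

We use a small set of necessary conditions and one sufficient condition. Put

$$\rho_k=\min(k,\,p+1-k),\quad 1\le k\le p,\qquad\text{so that}\qquad \rho_1+\dots+\rho_p=s_p .$$

### 3.1 A lower bound

For $f(x)=Jx$, one step gives

$$x_1=x_0+\sum_w h^{|w|+1}\big(b^Tw(A,\Gamma)\mathbf 1\big)\,w(J,T)Jx_0,$$

where $w$ runs over all words in two noncommuting letters and $|w|$ is the length. The vectors $w(J,T)Jx_0$ with $|w|<p$ can be made linearly independent: let $J$ and $T$ act by left multiplication on the span of the words of length at most $p$. Classical order $p$ therefore implies, for $|w|\le p-1$,

$$b^Tw(A,\Gamma)\mathbf 1=\begin{cases}1/(k+1)!,&w=A^k,\\ 0,&w\text{ contains }\Gamma.\end{cases} \tag{3.1}$$

**Theorem 3.1** *If $A,\Gamma\in\mathbb R^{s\times s}$ and $b\in\mathbb R^s$ satisfy (3.1) and $\Gamma$ is invertible, then $s\ge s_p$.*

*Proof* Let $V_0=\{0\}$, and let $V_k$ be the span of all $w(A,\Gamma)\mathbf 1$ with $|w|<k$. For $1\le k\le p$, consider the map

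$$V_k\ni v\mapsto (b^TA^iv)_{i=0}^{p-k}.$$

By (3.1), its kernel contains $\Gamma V_{k-1}$, which has the same dimension as $V_{k-1}$. The images of $A^j\mathbf 1$, $0\le j<k$, form a matrix with entries

$$\frac1{(i+j+1)!}=\int_0^1\frac{(1-\theta)^i}{i!}\,\frac{\theta^j}{j!}\,d\theta .$$

Its leading $\rho_k\times\rho_k$ block pairs two bases of the polynomials of degree less than $\rho_k$, and is thus nonsingular. Hence $\dim V_k\ge\dim V_{k-1}+\rho_k$. Summation gives $s\ge\dim V_p\ge s_p$. □

The bound also holds for different nonzero $\gamma_{ii}$.

### 3.2 A sufficient condition

From now on $r=\lceil p/2\rceil$, and $\theta_j,\omega_j$ are the nodes and weights of the $r$-point Gauss rule on $[0,1]$. We identify a nodal vector $V=(V_1,\dots,V_r)$ with its interpolation polynomial of degree less than $r$. Put

$$\langle U,V\rangle=\sum_j\omega_jU_jV_j,\qquad (SV)_j=\int_0^{\theta_j}V,\qquad (S^*V)_j=\int_{\theta_j}^1V .$$

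Exactness of the Gauss rule shows that $S^*$ is the adjoint of $S$. Let $I_k$ denote interpolation at the first $k$ nodes by polynomials of degree less than $k$. All these operators act componentwise on vector and matrix values, and $f$ is applied node by node. The Gauss method is

$$K=hf(x+SK,u),\qquad \Phi_h^G(x,u)=x+\langle 1,K\rangle. \tag{3.2}$$

Call a family $V(h)$ *regular* if $V_j=g_h(\theta_jh)$, where $g_h$ and its first $r-1$ derivatives are bounded on $[0,h]$ uniformly in $h$. By divided differences, $g_h$ can be taken as a polynomial of degree less than $r$ with bounded coefficients. A regular family satisfies

$$V-I_kV=O(h^k),\qquad 1\le k\le r. \tag{3.3}$$

Regularity is preserved by smooth functions, by $hS$ and $hS^*$, and by perturbations of size $O(h^{r-1})$. Consequently, solutions of $V=V_0+hSF(V,U)$ with constant $V_0$, smooth $F$ and regular $U$ are regular, because $r$ fixed point iterations reproduce them up to $O(h^r)$. The same holds with $S^*$.

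**Lemma 3.2** *Let a W-method have $r$ controls and the Gauss weights as its summarized weights. Suppose that $\Phi_h(x,u,T)-\Phi_h^G(x,u)=O(h^{p+1})$ for all $f,x,T$ and all regular $u$. Then it has order $p$ for optimal control.*

*Proof* For the Gauss method, (2.4) coincides with the Gauss method applied to (1.2), and the stage controls are the values of $u(x,\psi)$ at the stages [14]. So this scheme has order $2r\ge p$, and the minimizer $u^G$ of $\psi\Phi^G_h$ is regular.

For each fixed small $e$, the family $u^G+h^{r-1}e$ is regular too. The difference $\Phi_h-\Phi_h^G$ at this family is smooth in $(h,e)$ and of size $O(h^{p+1})$. Its derivative with respect to $e$ is therefore also $O(h^{p+1})$, which gives

$$h^{-1}\psi\nabla_u\Phi_h(x,u^G,T)=O(h^{p+1-r})=O(h^r).$$

By (2.3), the minimizer $u^W$ of $\psi\Phi_h$ satisfies $u^W-u^G=O(h^r)$. In particular it is regular, and

$$\mathcal S_h=\psi\Phi_h^G(x,u^W)+O(h^{p+1})=\mathcal S_h^G+O(h^{2r+1})+O(h^{p+1}).$$

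Both $\mathcal S_h$ and $\mathcal S_h^G$ are smooth, so their gradients in $(x,\psi)$ also differ by $O(h^{p+1})$. The assertion follows from (2.4). □

## 4 Stability

For $x'=\lambda x$, $T_n=\lambda$ and $z=h\lambda$, state and costate have the same stability function $R(z)$ [6, Section 4]. L-stability means $|R(z)|\le1$ for $\operatorname{Re}z\le0$ and $R(\infty)=0$. We put

$$\zeta=\frac z{1-\gamma z}.$$

The polynomials of degree at most $n$ in $\zeta$ are exactly the functions with denominator $(1-\gamma z)^n$ and numerator of degree at most $n$.

Let $R_0$ be the Taylor polynomial of degree $p$ of $e^z$ in the variable $\zeta$. For $p=1,\dots,6$, it is L-stable for

$$\gamma=1,\quad 1-\tfrac12\sqrt2,\quad 0.43586652\ldots,\quad 0.57281606\ldots,\quad 0.27805384\ldots,\quad 0.33414237\ldots, \tag{4.1}$$

respectively [5, Section IV.6, Table 6.4]. For larger $p$ we allow the degree

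$$n_p=s_p-p+3=\lfloor (p-1)^2/4\rfloor+3 .$$

**Theorem 4.1** *Let $p\ge7$. For every $\gamma$ in some open interval of positive numbers, there is an L-stable real polynomial $R$ in $\zeta$ of degree at most $n_p$ with $R=e^z+O(z^{p+1})$.*

*Proof* Use the variables $w=\gamma z$ and $\tau=1/\gamma$. It suffices to find one $\tau>0$, integers $p\le q<n\le n_p$, and a real function $R(w)=Q(w)/(1-w)^n$ with $\deg Q<n$ such that $R=e^{\tau w}+O(w^{q+1})$ and

$$1-|R(it)|^2>0\ \text{ for } t>0,\ \text{ with a zero of exact order } 2\lfloor q/2\rfloor+2 \text{ at } t=0. \tag{4.2}$$

Indeed, for nearby $\tau$, replace the coefficients of $w^0,\dots,w^q$ in $Q$ by those of $(1-w)^ne^{\tau w}$. Then

$$t^{-2\lfloor q/2\rfloor-2}\big((1+t^2)^n-|Q(it)|^2\big)$$

is a monic polynomial of fixed degree that depends continuously on $\tau$. It stays positive on $\mathbb R$, and the maximum principle gives L-stability.

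*(a) The case $7\le p\le30$.* Take $q$ even and write $(1-w)^{n+1}e^{\tau w}=\sum_k g_kw^k/k!$. The $g_k$ are polynomials in $\tau$ with

$$g_0=1,\qquad g_{k+1}=(k+\tau-n-1)g_k-k\tau g_{k-1},\qquad \frac{dg_k}{d\tau}=kg_{k-1}. \tag{4.3}$$

Define

$$v_j=\frac{(-1)^{j+1}g_{2j+1}}{(2j)!!\,\tau^j},\quad 0\le j<q/2,\qquad \Delta=\frac{(-1)^{q/2}(\tau g_q-g_{q+1})}{(q-1)!!\,\tau^{q/2+1}}.$$

The recurrence (4.3) yields Table 1, of which only the signs are used.

**Table 1** Parameters for $7\le p\le 30$. The last two columns give rounded values at $\tau_1$ and $\tau_2$.

| $p$ | $q$ | $n$ | $\tau_1,\ \tau_2$ | $\min_jv_j$ | $\Delta$ |
|---|---|---|---|---|---|
| 7–8 | 8 | 10 | 6, 7 | 0.50, 3.29 | −0.42, 1.95 |
| 9–10 | 10 | 17 | 12, 13 | 1.50, 3.83 | −0.28, 1.41 |
| 11–14 | 14 | 28 | 21.5, 22 | 0.71, 2.55 | −0.12, 0.70 |
| 15–18 | 18 | 52 | 43.5, 44 | 0.72, 2.63 | −0.32, 0.27 |
| 19–22 | 22 | 79 | 69, 70 | 1.12, 4.78 | −0.11, 0.75 |
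| 23–26 | 26 | 124 | 112, 113 | 1.09, 4.98 | −0.24, 0.48 |
| 27–30 | 30 | 172 | 158.5, 159 | 1.72, 3.81 | −0.09, 0.22 |

In each row $n\le n_p$. At both endpoints, $g_1,g_3,\dots,g_{q-1}$ alternate in sign, starting with $g_1<0$. So $g_0,g_1,\dots,g_{2j+1}$ has exactly $j+1$ sign changes there. By (4.3) and the Budan–Fourier theorem, all $v_j$ remain positive on $[\tau_1,\tau_2]$. Choose $\tau$ in this interval with $\Delta=0$.

The coefficient of $w^q$ in $(1-w)^ne^{\tau w}$ equals $(\tau g_q-g_{q+1})/((n+1)\,q!)$, and so vanishes. Let $Q$ be the Taylor polynomial of degree $q-1$ of this function. Then $R$ has order $q$, and

$$G:=(1-w)Q=\sum_{k\le q}g_kw^k/k! .$$

The polynomial $(1-w)^{n+1}(R'-\tau R)$ has degree at most $q$ and is $O(w^q)$, so it is a real multiple of $w^q$. Hence, for a real constant $c$,

$$\frac d{dt}|R(it)|^2=2\operatorname{Re}\big(i(R'-\tau R)\overline R\,\big)=c\,\frac{t^q\operatorname{Im}G(it)}{(1+t^2)^{n+1}} .$$

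Since all $v_j>0$, the polynomial $\operatorname{Im}G(it)$ is negative for $t>0$ and has a simple zero at $0$. Thus $|R(it)|$ moves strictly monotonically from $1$ to $0$, and (4.2) holds.

*(b) The case $p\ge31$.* Let $M=\lfloor(p-3)/4\rfloor\ge7$, let $q$ be the smallest odd integer with $q\ge p$, and put $\nu=M(q+1)$ and $n=\nu-1$. Checking the four residues of $p$ modulo 4 gives $n\le n_p$. Also $q\ge31$ and $(q+1)/M^2\le36/49$. With $a=\pi/(2M)$, define

$$\sigma(\varphi)=\sin(a-\varphi)\sin(a+\varphi)=\sin^2a-\sin^2\varphi,\qquad F(\varphi)=\frac{\sin^q(M\varphi)\cos(M\varphi)}{\sigma(\varphi)},$$

$$\chi(\varphi)=\nu\varphi-\tau\tan\varphi,\qquad \Theta(\varphi)=\int_\varphi^{\pi/2}Fe^{i\chi}\,d\varphi' .$$

We take $\tau=(\nu a-\beta)\cot a>0$ with $|\beta|\le0.42$. Our aim is to choose $\beta$ such that $\Theta(0)>0$ and $|\Theta(\varphi)|<\Theta(0)$ for $\varphi>0$.

The function $F$ is positive on $(0,2a)$. Let $\mu(\varphi)=\int_0^\varphi F$ and $\mu=\mu(2a)$. For $\varphi=a+\xi/M$ with $|\xi|\le\pi/2$,

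$$F=\cos^q\xi\cdot\frac{\sin\xi}{\sin(\xi/M)}\cdot\frac1{\sin(2a+\xi/M)} .$$

The middle factor is even and at least $M\cos\xi$. The last factor is decreasing and convex. Together with Wallis' inequality, this gives

$$\mu(a)\ge\frac\mu2,\qquad \mu\ge\frac M\pi\int_{-\pi/2}^{\pi/2}\cos^{q+1}\xi\,d\xi\ge\frac M\pi\sqrt{\frac{2\pi}{q+2}} .$$

The density $|\sigma F|$ has mass $2/\nu$ on each interval $[2ja,2(j+1)a]$ and is symmetric about its midpoint. The bound for $\mu$ shows that

$$\frac2\nu\le\frac{0.45\,\mu}{M^2}\le0.186\,\mu\sin^2a . \tag{4.4}$$

Now split the phase as

$$\chi-\beta=\chi_0+\beta(\tan\varphi\cot a-1),\qquad \chi_0=\nu\tan\varphi\,(\varphi\cot\varphi-a\cot a).$$

On $(0,\pi/7]$ we have

$$\frac{|(\varphi\cot\varphi)'|}{(\sin^2\varphi)'}\le\frac{\varphi^3}{3\sin^3\varphi\cos\varphi}\le0.41 .$$

By Cauchy's mean value theorem, $|\chi_0|\le0.41\,\nu|\sigma|\tan\varphi$ on $[0,2a]$. On this interval also $\tan\varphi\le1.69\,\varphi/(aM)$ by convexity, and

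$$|\tan\varphi\cot a-1|=\frac{|\sigma|}{\sin a\,\cos\varphi\,\sin(a+\varphi)}\le\frac{|\sigma|}{\sin^2a}.$$

Using the symmetry of $|\sigma F|$ and (4.4), we obtain

$$\int_0^{2a}F\,|\chi-\beta|\le\Big(0.41\cdot1.69\cdot0.45\cdot\frac{36}{49}+0.186\,|\beta|\Big)\mu\le0.309\,\mu .$$

For the remaining interval, use $1/|\sigma(2ja)|=\big(\cot((2j-1)a)-\cot((2j+1)a)\big)/\sin2a$. The sum telescopes:

$$\int_{2a}^{\pi/2}|F|\le\frac2\nu\sum_{1\le j<M/2}\frac1{|\sigma(2ja)|}\le\frac2\nu\cdot\frac1{2\sin^2a}\le0.093\,\mu .$$

Altogether, $|\Theta(0)-\mu e^{i\beta}|\le0.402\,\mu$. As $\sin0.42>0.407$, the imaginary part of $\Theta(0)$ changes sign as $\beta$ varies. Fix $\beta$ so that $\Theta(0)$ is real. Then $\Theta(0)\ge0.598\,\mu$.

If $\varphi\ge2a$, or if $\varphi<2a$ and $\mu(\varphi)\ge\mu/2$, then $|\Theta(\varphi)|\le0.593\,\mu<\Theta(0)$. Otherwise $\varphi\le a$. On $[0,a]$ we have $\sigma\tan\varphi\le0.385\,a^3/\cos a$, and $\nu a^3\le2.85$. Hence $|\chi|\le0.47+0.42<\pi/3$ there. The difference $\Theta(0)-\Theta(\varphi)$ thus has modulus at most $\mu(\varphi)$ and real part at least $\mu(\varphi)/2$, so that

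$$\Theta(0)^2-|\Theta(\varphi)|^2\ge\mu(\varphi)\big(\Theta(0)-\mu(\varphi)\big)>0 . \tag{4.5}$$

It remains to turn $\Theta$ into a rational function. The function $F$ is an odd homogeneous polynomial of degree $\nu-2$ in $\cos\varphi$ and $\sin\varphi$, with a zero of order $q$ at $\varphi=0$. For $w=i\tan\varphi$ we have $(1-w)^{-1}=e^{i\varphi}\cos\varphi$, and therefore

$$Fe^{i\chi}\,d\varphi=\frac{P(w)}{(1-w)^\nu}\,e^{-\tau w}\,dw,$$

where $P=O(w^q)$ is a real polynomial of degree at most $\nu-2$. The integral over the whole imaginary axis is $\Theta(0)-\overline{\Theta(0)}=0$. Closing the contour to the right shows that the residue at $w=1$ vanishes.

Repeated integration by parts now gives a primitive $-\Theta(0)R(w)e^{-\tau w}$, where $R$ is a real linear combination of $(1-w)^{-1},\dots,(1-w)^{-n}$. Thus $\Theta(\varphi)=\Theta(0)R(w)e^{-\tau w}$. It follows that $Re^{-\tau w}=1+O(w^{q+1})$ and $|R(it)|<1$ for $t>0$. Since $\mu(\varphi)$ has a zero of exact order $q+1$, (4.5) completes the proof of (4.2). □

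## 5 Construction of W-methods for optimal control

### 5.1 Methods of order $p$ with $s_p$ stages

A step consists of $p$ sweeps, and sweep $k$ has $\rho_k$ stages. Define the projections

$$\Pi_k=I_k\quad(k\le r),\qquad \Pi_k=I_{\rho_k}^*\quad(k>r),$$

and let $E_k$ be the range of $\Pi_k$. For $k\le r$, it consists of the polynomials of degree less than $k$. For $k>r$, it consists of the nodal vectors supported on the first $\rho_k$ nodes. In both cases the first $\rho_k$ nodal values serve as coordinates in $E_k$.

Let $L_k:E_k\to E_k$ be any map that is strictly lower triangular for some ordering of these coordinates. Put $\Gamma_k=\gamma I+L_k$ and $\kappa=1/(p-r+1)$. Starting from $Y^0=0$, and with $Y^k=Y^{k-1}+D^k$, compute $D^k\in E_k$ from

$$Y^k=hI_kf(x+SY^{k-1},u)+hT\Gamma_kD^k,\qquad 1\le k\le r. \tag{5.1}$$

Then freeze $Z=x+SY^{r-1}$ and continue for $r<k\le p$ with

$$D^k=\kappa h\big[f(Z+\kappa^{-1}\Pi_kSD^{k-1},u)-f(Z,u)\big]+hT\big(\Gamma_kD^k-\Pi_k\Gamma_{k-1}D^{k-1}\big). \tag{5.2}$$

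The result of the step is $\Phi_h=x+\langle1,Y^p\rangle$.

This is a method of the form (2.1). For $1\le j\le\rho_k$, its stages are

$$y_{kj}=Y_j^k\quad(k\le r),\qquad y_{kj}=Y_j^r+\kappa^{-1}D_j^k\quad(k>r).$$

For $k>r$, the term $hf(Z_j,u_j)$ cancels when the equations for $Y_j^r$ and $\kappa^{-1}D_j^k$ are added. So each stage equation contains exactly one value of $f$, with the control $u_j$. It has diagonal coefficient $\gamma$ and otherwise involves earlier stages only.

The weight of $y_{kj}$ is $0$ for $k<r$ and $\kappa\omega_j$ for $k>r$. The weight of $y_{rj}$ is $\omega_j(1-\kappa\,\#\{k>r:\rho_k\ge j\})>0$. Hence all weights are nonnegative, and the summarized weights are the $\omega_j$.

**Theorem 5.1** *For every $\gamma>0$ and every choice of the $L_k$, the $s_p$-stage method (5.1)–(5.2) has order $p$ for optimal control.*

*Proof* We verify the hypothesis of Lemma 3.2. Let $u$ be regular and let $K$ solve (3.2). Then $K/h$ and $J=\nabla_xf(x+SK,u)$ are regular. So is the matrix-valued solution of $\Lambda=I+hS^*(\Lambda J)$, which satisfies

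$$\langle\Lambda,V-hJSV\rangle=\langle1,V\rangle\qquad\text{for all }V. \tag{5.3}$$

Let $k\le r$ and assume $Y^{k-1}-K=O(h^k)$, which is true for $k=1$. By (3.3), the first term on the right of (5.1) is $K+O(h^{k+1})$. Hence (5.1) gives first $D^k=O(h^k)$ and then $Y^k-K=O(h^{k+1})$. For $k>r$, the bound $D^k=O(h^k)$ follows from (5.2) by induction.

Both $Z-(x+SK)$ and the $D^k$ with $k\ge r$ are $O(h^r)$. Linearization therefore yields

$$Y^r=K+hJS(Y^{r-1}-K)+hT\Gamma_rD^r+O(h^{2r+1}), \tag{5.4}$$

$$D^k=hJ\Pi_kSD^{k-1}+hT\big(\Gamma_kD^k-\Pi_k\Gamma_{k-1}D^{k-1}\big)+O(h^{2r+1}),\qquad k>r. \tag{5.5}$$

After pairing with $\Lambda$, the projections can be omitted. Indeed, for $k>r$, regular $U$ and $V=O(h^{k-1})$,

$$h\langle U,\Pi_kV-V\rangle=h\langle I_{\rho_k}U-U,V\rangle=O(h^{\rho_k+k})=O(h^{p+1}).$$

We apply this with $U=\Lambda J$ and $U=\Lambda T$, and add (5.4) and all equations (5.5). The terms containing $T$ telescope to $hT\Gamma_pD^p=O(h^{p+1})$. Since $Y^{p-1}=Y^p+O(h^p)$ and $2r\ge p$, we arrive at

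$$\big\langle\Lambda,\,Y^p-K-hJS(Y^p-K)\big\rangle=O(h^{p+1}).$$

By (5.3), the left side equals $\Phi_h-\Phi_h^G$. □

### 5.2 Prescribing the stability function

The maps $L_k$ do not affect the order. We use them to realize the functions of Theorem 4.1.

Apply the method to the scalar test equation with $x=1$. With $B=S-\gamma I$ and $\eta^k=\zeta L_kD^k$, both (5.1) and (5.2) become

$$D^k=X^k+\eta^k,\qquad X^1=\zeta\cdot1,\qquad X^{k+1}=\Pi_{k+1}(\zeta BD^k-\eta^k). \tag{5.6}$$

Let $\ell_i=(B^*)^i1$, a polynomial of degree at most $i$, and let $\Lambda^k=\sum_{i=0}^{p-k}\zeta^i\ell_i$. When $X^k$ is paired with $\Lambda^k$, the projection $\Pi_k$ has no effect. For $k\le r$ its argument already lies in $E_k$, and for $k>r$ we have $\deg\Lambda^k<\rho_k$. Downward induction gives

$$\sum_{j\ge k}\langle1,D^j\rangle=\langle\Lambda^k,X^k\rangle+\sum_{j\ge k}\zeta^{p-j}\langle\ell_{p-j},\eta^j\rangle .$$

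If all $L_k$ vanish, $R$ has degree at most $p$ in $\zeta$ and order $p$, so it equals $R_0$. In general, therefore,

$$R=R_0+\sum_{k=1}^p\zeta^{p-k+1}\langle\ell_{p-k},L_kD^k\rangle. \tag{5.7}$$

**Theorem 5.2** *Let $p\ge5$. For all but finitely many $\gamma>0$, every real polynomial $R$ in $\zeta$ of degree at most $n_p$ with $R=e^z+O(z^{p+1})$ is the stability function of a method (5.1)–(5.2).*

*Proof* Apart from finitely many $\gamma$, the following two statements hold.

(i) The functional $\langle\ell_{p-k},\cdot\rangle$ vanishes on no coordinate vector $e$ of $E_k$. Its value is a polynomial in $\gamma$ whose coefficients are nonzero multiples of $\langle(S^*)^i1,e\rangle$, $0\le i\le p-k$. The $(S^*)^i1$ span at least the polynomials of degree less than $\rho_k$, and $e$ is not orthogonal to all of these.

(ii) For $3\le k\le p-2$, the map $\Pi_{k+1}B$ is injective on the span of any two coordinate vectors of $E_k$. It suffices to show this for $\Pi_{k+1}$, since $B=S-\gamma I$. Either $\Pi_{k+1}$ is the identity on $E_k$, or the vectors in question are supported on two nodes and $\Pi_{k+1}$ preserves their moments $\langle1,\cdot\rangle$ and $\langle\theta,\cdot\rangle$.

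Fix such a $\gamma$ and set $L_1=L_2=L_p=0$. Let $N_k=\sum_{i=3}^{k-1}(\rho_i-2)$, so that $p+1+N_{p-1}=n_p$. We introduce a small parameter $\varepsilon\neq0$ and unknowns $t_{kj}$.

For $3\le k\le p-2$, write $\rho=\rho_k$ and $\ell=\langle\ell_{p-k},\cdot\rangle$. Let $e_1,\dots,e_\rho$ be the coordinate vectors of $E_k$, in an order to be fixed below. For $j\le\rho-2$, put

$$a_j=e_{j+1}-\frac{\ell(e_{j+1})}{\ell(e_\rho)}e_\rho,\qquad L_ke_j=\varepsilon^{-1}a_j+\varepsilon^{N_k+j-1}\frac{t_{kj}}{\ell(e_\rho)}e_\rho ,$$

and let $L_ke_{\rho-1}=L_ke_\rho=0$. For $k=p-1$, where $\rho=2$, put $L_ke_1=\varepsilon^{N_k}t_{k1}e_2/\ell(e_2)$ and $L_ke_2=0$. As $\ell(a_j)=0$, formula (5.7) becomes

$$R-R_0=\sum_{k,j}t_{kj}\,\zeta^{p-k+1}\,\varepsilon^{N_k+j-1}D_j^k. \tag{5.8}$$

We claim the following for $3\le k\le p-1$. The vector $\varepsilon^{N_k}X^k$ is a polynomial in $(\varepsilon,t,\zeta)$ of degree at most $k+N_k$ in $\zeta$. At $\varepsilon=0$ it is independent of $t$, and one of its coordinates, $\pi_k$, has exact degree $k+N_k$. We order the coordinates of $E_k$ so that this one comes first.

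For $k=3$ the claim holds because $X^3=\zeta^3B^21\ne0$. Assume it for some $k\le p-2$. Then $D_1^k=X_1^k$, and $D_j^k=X_j^k+\varepsilon^{-1}\zeta D_{j-1}^k$ for $2\le j\le\rho-1$. Hence $\varepsilon^{N_k+j-1}D_j^k$ is a polynomial of degree at most $k+N_k+j-1$ in $\zeta$, with value $\zeta^{j-1}\pi_k$ at $\varepsilon=0$.

It follows that $\varepsilon^{N_{k+1}}\eta^k$ and $\varepsilon^{N_{k+1}}D^k$ are polynomials of degree at most $k+N_{k+1}$ in $\zeta$. Both have the value $\zeta^{\rho-2}\pi_ka_{\rho-2}$ at $\varepsilon=0$. By (5.6),

$$\varepsilon^{N_{k+1}}X^{k+1}\big|_{\varepsilon=0}=\zeta^{\rho-2}\pi_k\,\Pi_{k+1}(\zeta B-I)a_{\rho-2}.$$

By (ii), $\Pi_{k+1}Ba_{\rho-2}\ne0$, and the claim follows for $k+1$.

Thus (5.8) is a polynomial map of $(\varepsilon,t)$. By the degree bounds and Theorem 5.1, its values lie in the span of $\zeta^{p+1},\dots,\zeta^{n_p}$. At $\varepsilon=0$ it is the linear map

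$$t\mapsto\sum_{k,j}t_{kj}\,\zeta^{p-k+j}\pi_k .$$

The degrees $p+N_k+j$ of these polynomials run exactly once through $p+1,\dots,n_p$, so this map is an isomorphism onto that span. By the implicit function theorem, any prescribed $R-R_0$ is attained for sufficiently small $\varepsilon\ne0$. □

We can now answer the question of Section 1.

**Theorem 5.3** *Let $p\ge1$. Every W-method (2.1) of classical order $p$ has at least $\lfloor(p+1)^2/4\rfloor$ stages. There is an L-stable W-method with exactly this number of stages, nonnegative weights and $\lceil p/2\rceil$ shared controls that has order $p$ for optimal control in the sense of Section 2.*

*Proof* The lower bound is Theorem 3.1, and Theorem 5.1 provides methods of order $p$ with $s_p$ stages. For $p\le6$, take $L_k=0$ and $\gamma$ from (4.1). For $p\ge7$, choose $\gamma$ in the interval of Theorem 4.1 but outside the finite exceptional set of Theorem 5.2. □

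## 6 Illustrations

For $p=1$, the construction gives the linearly implicit Euler method. For $p=2$ it gives

$$\alpha_{21}=1,\qquad\gamma_{21}=-2\gamma,\qquad b=(\tfrac12,\tfrac12)^T,$$

which is ROS2 [17] with one control per step.

For $p=3$, let $\theta_{1,2}=\frac12\mp\frac{\sqrt3}6$. The four stages use the controls $u_1,u_1,u_2,u_1$, and

$$A=\begin{pmatrix}0&0&0&0\\ \theta_1&0&0&0\\ \theta_2&0&0&0\\ \theta_1-2&2\theta_2&2\theta_1&0\end{pmatrix},\qquad \Gamma=\gamma\begin{pmatrix}1&0&0&0\\-1&1&0&0\\-1&0&1&0\\3&-2&-2&1\end{pmatrix},\qquad b=\frac14\begin{pmatrix}0\\1\\2\\1\end{pmatrix}.$$

This method has order three for optimal control for every $\gamma>0$, and it is L-stable for $\gamma=0.43586652\ldots$.

In the same way, (5.1)–(5.2) with $L_k=0$ gives explicit formulas for L-stable methods of orders 4, 5 and 6 with 6, 9 and 12 stages. In all these methods, the stages within a sweep can be computed in parallel.

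## 7 Summary and main conclusions

We have determined the minimal stage number of W-methods for every order. There are two conclusions. (i) Order $p$ with an arbitrary matrix requires $\lfloor(p+1)^2/4\rfloor$ stages, and the obstruction is already present for linear equations. (ii) Provided that stages may share controls, no further stage is needed for nonlinearity, for order $p$ of the discrete optimality system, for nonnegative weights or for L-stability.

The order statements concern $h\to0$ for smooth problems with bounded $T_n$, inactive control constraints and the strict Legendre condition. They do not exclude order reduction for very stiff problems. For $p\ge7$, the L-stable methods come from an existence argument, and their coefficients may be large.

## References

1. Biswas, A., Ketcheson, D., Seibold, B., Shirokoff, D.: Algebraic structure of the weak stage order conditions for Runge–Kutta methods. arXiv:2204.03603 (2022)
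2. Bonnans, J.F., Laurent-Varin, J.: Computation of order conditions for symplectic partitioned Runge–Kutta schemes with application to optimal control. Numer. Math. **103**, 1–10 (2006)
3. Dontchev, A.L., Hager, W.W., Veliov, V.M.: Second-order Runge–Kutta approximations in control constrained optimal control. SIAM J. Numer. Anal. **38**, 202–226 (2000)
4. Hager, W.W.: Runge–Kutta methods in optimal control and the transformed adjoint system. Numer. Math. **87**, 247–282 (2000)
5. Hairer, E., Wanner, G.: Solving Ordinary Differential Equations II, 2nd edn. Springer, Berlin (1996)
6. Lang, J., Verwer, J.G.: W-methods in optimal control. Numer. Math. **124**, 337–360 (2013)
7. Micalizzi, L., Torlo, D.: A new efficient explicit Deferred Correction framework: analysis and applications to hyperbolic PDEs and adaptivity. arXiv:2210.02976 (2022)
8. Minion, M.L.: Semi-implicit spectral deferred correction methods for ordinary differential equations. Commun. Math. Sci. **1**, 471–500 (2003)
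9. Nisan, N.: Lower bounds for non-commutative computation. In: Proc. 23rd ACM Symposium on Theory of Computing, pp. 410–418 (1991)
10. Nørsett, S.P., Wolfbrandt, A.: Attainable order of rational approximations to the exponential function with only real poles. BIT **17**, 200–208 (1977)
11. Orel, B.: Real pole approximations to the exponential function. BIT **31**, 144–159 (1991)
12. Pierce, N.A., Giles, M.B.: Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Rev. **42**, 247–264 (2000)
13. Rahunanthan, A., Stanescu, D.: High-order W-methods. J. Comput. Appl. Math. **233**, 1798–1811 (2010)
14. Sanz-Serna, J.M.: Symplectic Runge–Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more. SIAM Rev. **58**, 3–33 (2016)
15. Schwartz, A., Polak, E.: Consistent approximations for optimal control problems based on Runge–Kutta integration. SIAM J. Control Optim. **34**, 1235–1269 (1996)
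16. Steihaug, T., Wolfbrandt, A.: An attempt to avoid exact Jacobian and nonlinear equations in the numerical solution of stiff differential equations. Math. Comput. **33**, 521–534 (1979)
17. Verwer, J.G., Spee, E.J., Blom, J.G., Hundsdorfer, W.H.: A second order Rosenbrock method applied to photochemical dispersion problems. SIAM J. Sci. Comput. **20**, 1456–1480 (1999)
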